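# Lower bounds and new closed forms for the integral equations of three tandem servers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The integral equations of three tandem servers without buffers are known to reduce to $\min(n_1,n_3)$ linear equations, for an arbitrary middle server, when the end servers are matrix-exponential of orders $n_1$ and $n_3$. This paper determines how far that reduction can be improved when the end servers have finite means, square-integrable densities and overlapping ranges. With minimal orders, no smaller system whose coefficients are affine in the middle distribution gives even the throughput. If neither end is matrix-exponential, no finite list of moments or transform values of the middle server determines the throughput. Closed forms can return when repeated integrals are admitted as coefficients. For piecewise matrix-exponential ends an exact criterion for this is given, and it is arithmetic. With a last server uniform on $(0,10)$, such a closed form exists for a first server uniform on $(4,15)$ or $(4,17)$, but not on $(4,16)$.

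## 1 Introduction

Three servers work in series without buffers and with blocking after service. The first always has work. The service times $S_1,S_2,S_3$ are independent and have finite means. Muth [9] showed that the idle time $I_2$ of server 2 and the residual service time $R_3$ of server 3 have stationary cumulative distribution functions (cdfs) satisfying, for $t\ge0$,

$$F_{I_2}(t)=1-\int_0^\infty F_{S_2}(x)F_{R_3}(x)\,dF_{S_1}(x+t),\tag{1}$$

$$F_{R_3}(t)=1-\int_0^\infty F_{I_2}(x)\,dF_{S_3}(x+t).\tag{2}$$

Write $F=F_{S_2}$, $F_1=F_{S_1}$, $F_3=F_{S_3}$ and $y=F_{R_3}$. Successive entries into server 2 are separated by $\max(S_1,S_2,R_3)$. The throughput is therefore the reciprocal of the mean cycle time

$$c(F)=\int_0^\infty\bigl(1-F_1(x)F(x)y(x)\bigr)\,dx.\tag{3}$$

Special families of distributions were solved in [9] and [10]. Alkaff [1] treated phase-type and matrix-exponential (ME) end servers with an arbitrary middle server; see also [2]. His Result 5.1 states that the complexity, counted in linear equations, is $\min(n_1,n_3)$. The argument gives an upper bound. For a related Lindley-type equation, Vlasiou [12] and Vlasiou and Adan [13] found classes of distributions with exact solutions. These works give sufficient conditions. No lower bound for (1)–(2) appears to be known.

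The following is assumed throughout.

**Assumption.** On $(0,\infty)$, $S_1$ and $S_3$ have square-integrable densities $f_1$ and $f_3$. Jumps at zero are allowed, as in [1]. The ends *overlap*: $P(S_1<S_3)>0$ and $P(S_3<S_1)>0$.

Without overlap the problem is trivial, since (6) below then gives $c=E\max(S_1,S_2,S_3)$. There are two main results.

- With coefficients affine in $F$, as in [1], the least number of linear equations that gives $c$ is exactly $\min(n_1,n_3)$. Here orders are minimal, and a distribution that is not ME has infinite order (Result 4.3).
- For piecewise ME ends, the breakpoints of the densities define moves on the half-line. If walks made of these moves have bounded length, (1)–(2) reduce to a finite linear system whose coefficients are repeated integrals of $F$. Otherwise $c$ is a transcendental function of the mixing probability along a generic mixture of two middle distributions (Result 5.6).

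Both lower bounds come from showing that a formula for the single number $c(F)$ forces the large principal minors of a kernel to vanish.

## 2 Hankel operators and measures of complexity

**Definition 2.1.** The *order* $n_j$ is the least $n$ such that $1-F_j(t)=\boldsymbol a e^{\boldsymbol At}\boldsymbol u$ for $t\ge0$, with $\boldsymbol A$ of size $n\times n$. If there is no such representation, $n_j=\infty$.

**Definition 2.2.** A functional of $F$ is *affine* if it respects finite mixtures. The *complexity* $\kappa$ of the two ends is the least $n$ such that, for every $F$,

$$c(F)=\gamma(F)+\boldsymbol r\,\boldsymbol h(F),\qquad \boldsymbol r\,\boldsymbol G(F)=\boldsymbol g(F),$$

where $\boldsymbol G(F)$ is a nonsingular $n\times n$ matrix and all entries of $\gamma,\boldsymbol h,\boldsymbol G,\boldsymbol g$ are affine. They may depend on the ends in any way. If there is no such $n$, then $\kappa=\infty$.

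**Definition 2.3.** A function of one variable has *type* $n$ if it equals $P/Q$ for polynomials with $\deg Q\le n$ and $\deg P\le n+1$. The *degree* $d$ of the two ends is the least $n$ such that $p\mapsto c((1-p)F'+pF'')$ has type $n$ for all middle cdfs $F',F''$. If there is no such $n$, then $d=\infty$.

Cramer's rule gives $d\le\kappa$. By Kronecker's theorem [6, Ch. XV], applied to $b_2,b_3,\dots$, a power series $\sum b_kt^k$ has type $n$ exactly when the Hankel matrix $[b_{i+j}]_{i,j\ge1}$ has rank at most $n$.

Bounded functions will be identified with multiplication operators, and $\langle g,h\rangle=\int_0^\infty gh$. Put

$$(K_jg)(t)=\int_0^\infty f_j(t+x)g(x)\,dx,\qquad L(x,x')=\int_0^\infty f_3(x+t)f_1(x'+t)\,dt.\tag{4}$$

The kernel $L$ of $K_3K_1$ is nonnegative, bounded and continuous. Its integral in either variable is at most one. Eliminating $F_{I_2}$ from (1)–(2) gives

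$$y=F_3+L(Fy).\tag{5}$$

**Result 2.1.** Equation (5) has exactly one bounded solution, and

$$c(F)=\int_0^\infty(1-F_1F_3F)\,dx-\Phi(F),\qquad \Phi(\varphi)=\bigl\langle K_3(\varphi F_1),(I-K_1\varphi K_3)^{-1}K_1(\varphi F_3)\bigr\rangle.\tag{6}$$

The functional $\Phi$ is analytic on a ball about zero of radius greater than one in complex $L^\infty$. On each complex line meeting this ball it extends to a meromorphic function.

*Proof.* On $L^2$ we have $\|K_j\|\le\|f_j\|_1$. Approximating $f_j$ in $L^1$ by bounded functions of compact support shows that $K_j$ is compact. The Fourier transform of $f_j$ has modulus less than one away from the origin, so $\|K_jg\|_2<\|g\|_2$ for $g\ne0$. A compact operator attains its norm, hence $\|K_j\|<1$. Also $|K_jg|\le\|g\|_\infty(1-F_j)$, so $K_j$ maps $L^\infty$ into $L^1\cap L^2$. By the Cauchy–Schwarz inequality it maps $L^2$ into $L^\infty$.

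With $u=K_1(Fy)$, equation (5) is thus equivalent to $y=F_3+K_3u$ and $(I-K_1FK_3)u=K_1(FF_3)$. The last equation has a unique solution in $L^2$, and substitution into (3) gives (6). Analyticity follows from the Neumann series. The meromorphic extension follows from the analytic Fredholm theorem [11, Theorem VI.14]. ∎

Expansion of the inverse gives $\int F_1F_3\varphi+\Phi(\varphi)=\sum_{k\ge1}a_k(\varphi)$, where

$$a_k(\varphi)=\int F_1(x_1)L(x_1,x_2)\cdots L(x_{k-1},x_k)F_3(x_k)\prod_{i=1}^k\varphi(x_i)\,dx_i.\tag{7}$$

The next fact is a form of the finite-rank theorem for Hankel products of Axler, Chang and Sarason [3], as refined in [7]. A proof is included for convenience. It uses the standard device of differentiating along the diagonal, as in [4].

**Result 2.2.** The rank of $L$ is $\min(n_1,n_3)$.

*Proof.* The inequality $\operatorname{rank}L\le n_j$ follows from (4). Conversely, let $L=\sum_{i=1}^r\alpha_i(x)\beta_i(x')$, with both families linearly independent. In the sense of distributions, (4) gives

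$$\sum_i\bigl(\alpha_i'\otimes\beta_i+\alpha_i\otimes\beta_i'\bigr)=-f_3\otimes f_1.$$

Suppose that $f_3\notin\operatorname{span}(\alpha_i)$ and $f_1\notin\operatorname{span}(\beta_i)$. Test functions that annihilate the respective spans but not the densities then give a contradiction.

By symmetry, assume $f_1\in\operatorname{span}(\beta_i)$. The identity shows that a test function annihilating all $\beta_i$ also annihilates all $\beta_i'$. The span is therefore closed under differentiation, and its elements have the form $\boldsymbol ae^{\boldsymbol At}\boldsymbol u$ with $\boldsymbol A$ of size $r$. Since $f_1$ is integrable, its exponents have negative real parts, so $\int_t^\infty f_1$ lies in the same span. Thus $n_1\le r$. ∎

**Result 2.3.** Suppose $L=\sum_{i=1}^r\alpha_i\otimes\beta_i+N$, where the $\alpha_i,\beta_i$ are bounded and integrable, and $(N\varphi)^{\ell+1}=0$ for every bounded $\varphi$. Put $W=\sum_{k=0}^{\ell}(NF)^k$. Then

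$$y=WF_3+\sum_j\xi_jW\alpha_j,\qquad \xi_i-\sum_j\langle\beta_i,FW\alpha_j\rangle\,\xi_j=\langle\beta_i,FWF_3\rangle\quad(1\le i\le r).\tag{8}$$

This linear system is nonsingular, and $d<(r+1)(\ell+1)$. If $N=0$, then $\kappa\le r$.

*Proof.* The operator $W$ inverts $I-NF$ on $L^\infty$. Hence $\xi_i=\langle\beta_i,Fy\rangle$ gives a bijection between the bounded solutions of (5) and the solutions of the linear system. Result 2.1 gives nonsingularity. The coefficients are sums of integrals of the form

$$\int k(x_1,\dots,x_m)F(x_1)\cdots F(x_m)\,dx_1\cdots dx_m,\qquad m\le\ell+1,$$

with $k$ independent of $F$. These will be called *repeated integrals*. Substitution of (8) into (3) and Cramer's rule give the bound on $d$. When $N=0$, all coefficients are affine. ∎

The case $N=0$ recovers the upper bound of [1].

**Result 2.4.** If $d=\infty$, then $p\mapsto c((1-p)F'+pF'')$ is transcendental for a generic pair $(F',F'')$. Generic means outside a countable union of nowhere dense sets, for the distance given by $\|\cdot\|_1+\|\cdot\|_\infty$.

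*Proof.* Pairs of cdfs with finite means form a convex complete metric space. Consider the Hankel matrix of the Taylor coefficients at $p=0$. For each $n$, some minor of size $n+1$ is nonzero for some pair. By Result 2.1 this minor is continuous, and it is analytic along every segment of pairs. Its zero set is therefore closed and nowhere dense.

By Baire's theorem, the pairs outside these zero sets are dense. For each of them the function is not rational. It is meromorphic in the plane, and an algebraic function with that property is rational. ∎

## 3 From the cycle time to principal minors

For a kernel $M$ and a finite set $X=\{x_1,\dots,x_\nu\}\subset(0,\infty)$, write $\boldsymbol M_X=[M(x_i,x_j)]$. The numbers $\det\boldsymbol M_X$ are the *principal minors* of $M$. Let $\boldsymbol v$ be the row $(F_1(x_i))$, let $\boldsymbol w$ be the column $(F_3(x_i))$, and let $\boldsymbol Z=\operatorname{diag}(z_1,\dots,z_\nu)$. Define

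$$\Psi(z)=\boldsymbol v\boldsymbol Z(\boldsymbol I-\boldsymbol L_X\boldsymbol Z)^{-1}\boldsymbol w,\qquad\Delta(z)=\det(\boldsymbol I-\boldsymbol L_X\boldsymbol Z).$$

The matrix determinant lemma and differentiation give

$$\Delta-\Delta\Psi=\det\bigl(\boldsymbol I-(\boldsymbol L_X+\boldsymbol w\boldsymbol v)\boldsymbol Z\bigr),\tag{9}$$

$$\frac{\partial\Psi}{\partial z_i}=y_i^*y_i,\qquad \boldsymbol y=(\boldsymbol I-\boldsymbol L_X\boldsymbol Z)^{-1}\boldsymbol w,\qquad\boldsymbol y^*=\boldsymbol v(\boldsymbol I-\boldsymbol Z\boldsymbol L_X)^{-1}.\tag{10}$$

**Definition 3.1.** A *chain* is a sequence $\xi_1,\dots,\xi_k$ of positive numbers, $k\ge1$, with

$$F_1(\xi_1)L(\xi_1,\xi_2)\cdots L(\xi_{k-1},\xi_k)F_3(\xi_k)>0.$$

The set $X$ is *complete* if each of its points lies on a chain contained in $X$.

For complete $X$, the Neumann series shows that all $y_i$ and $y_i^*$ are positive when the $z_i$ are small and positive.

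**Result 3.1.** Every finite subset of $(0,\infty)$ lies in a complete set. If $X$ is complete, the polynomials $\Delta$ and $\Delta\Psi$ are coprime.

*Proof.* By overlap, $P(S_1>S_3+\delta)>0$ for some $\delta>0$. If $F_3(x)=0$, then

$$\int_{x+\delta}^\infty L(x,x')\,dx'=P(S_3>x,\ S_1>S_3+\delta)>0.$$

So $L(x,x')>0$ for some $x'>x+\delta$. Finitely many such steps lead to a point where $F_3>0$. Exchanging the ends gives steps backwards from $x$ to a point where $F_1>0$. Thus every point lies on a chain, and a finite union of chains is complete.

By (9), $\Delta$ and $\Delta\Psi$ have degree at most one in each variable. If a common factor involved $z_i$, both cofactors would be free of $z_i$. Then $\partial\Psi/\partial z_i\equiv0$, contrary to (10). ∎

The function $\Psi$ can be recovered from $c$ as follows. Take $\varepsilon$ small and $T$ large, and cut $[0,T)$ at the points $x_i$ and $x_i+\varepsilon$. Let $\varphi_\zeta$ take the values $\zeta_0,\dots,\zeta_{2\nu}$ on the successive pieces, and the value one on $[T,\infty)$. Formula (6) defines $c(\varphi_\zeta)$ as an analytic function on the cube $(-1,1)^{2\nu+1}$. On the open subset

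$$0<\zeta_0<\dots<\zeta_{2\nu}<1,\tag{11}$$

$\varphi_\zeta$ is the cdf of a distribution with finite support.

Let $\eta_z$ equal $z_i/\varepsilon$ on $[x_i,x_i+\varepsilon)$ and zero elsewhere. Let $b_k(\zeta,z)$ be the coefficient of $t^k$ in $-c(\varphi_\zeta+t\eta_z)$. It is analytic in $\zeta$ and is a homogeneous polynomial of degree $k$ in $z$. For $k\ge1$,

$$\lim_{\varepsilon\to0}\lim_{T\to\infty}b_k(0,z)=\boldsymbol v\boldsymbol Z(\boldsymbol L_X\boldsymbol Z)^{k-1}\boldsymbol w.\tag{12}$$

Indeed, $\varphi_0=\mathbf 1_{[T,\infty)}$, so $K_3(\varphi_0F_1)$, $K_1(\varphi_0F_3)$ and $K_1\varphi_0K_3$ tend to zero in norm. The inner limit is therefore $a_k(\eta_z)$. The outer limit follows from (7) and continuity. The right side of (12) is the part of degree $k$ of $\Psi$.

**Result 3.2.** Let $d<\infty$. All principal minors of $L$ of size greater than $d$ vanish. So do all principal minors of size greater than $d+1$ of the kernel

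$$M^0(x,x')=L(x,x')+F_3(x)F_1(x').$$

*Proof.* By Result 3.1 it suffices to treat minors inside a complete set $X$. On the set (11), the matrix $[b_{i+j}(\zeta,z)]_{i,j\ge1}$ has rank at most $d$. Its minors are analytic in $\zeta$, so the same holds at $\zeta=0$. By (12), $t\mapsto\Psi(tz)$ has type $d$ for every $z$.

The common complex zeros of $\Delta$ and $\Delta\Psi$ have codimension at least two and exclude the origin. A generic line through the origin misses them, and on such a line both polynomials keep their total degrees. Hence $\deg\Delta\le d$ and $\deg(\Delta\Psi)\le d+1$. Up to sign, the coefficients of $\Delta$ and of (9) are the principal minors in question. ∎

## 4 The least number of linear equations

**Result 4.1.** If $n=\min(n_1,n_3)$ is finite, then $d=\kappa=n$.

*Proof.* By Result 2.2, $L=\sum_{i=1}^n\alpha_i\otimes\beta_i$ with both families independent. These functions are linear combinations of sections of $L$, so they are continuous, bounded and integrable. Result 2.3 gives $d\le\kappa\le n$.

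One of the two families consists of exponential polynomials, because one end is ME. For $|X|=n$,

$$\det\boldsymbol L_X=\det[\alpha_i(x_j)]\,\det[\beta_i(x_j)].$$

Neither factor is identically zero. One is analytic and the other is continuous, so their product is not identically zero. Result 3.2 gives $d\ge n$. ∎

When both orders are infinite, $d$ may still be finite, as Section 5 shows. A different argument is needed, and it applies to formulas of any kind.

**Result 4.2.** Suppose that, among distributions with finite support, $c(F)$ is determined by the values of $m$ real affine functionals of $F$. Then $\min(n_1,n_3)\le m$.

*Proof.* Let $X$ be complete, with $\nu>m$ points. On the set (11) the functionals are affine in $\zeta$. So there is a subspace of $\mathbb R^\nu$ of dimension $\nu-m$ such that, for each $h$ in it, the derivative of $c(\varphi_\zeta)$ in the direction $\eta_h$ vanishes on (11). By analyticity it vanishes on the whole cube. Thus $\partial_hb_k(0,z)=0$ for all $k$, where $\partial_h$ is the directional derivative in $z$.

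Take the limits (12) along sequences for which these subspaces converge. This gives a subspace $V$ of dimension $\nu-m$ with $\partial_h\Psi=0$ for all $h\in V$.

Fix $h\in V$. Then $(\Delta\Psi)\,\partial_h\Delta=\Delta\,\partial_h(\Delta\Psi)$. By Result 3.1, $\Delta$ divides $\partial_h\Delta$, so $\partial_h\Delta=0$. It follows from (10) that the product of the nonzero polynomials $\Delta y_i$ and $\Delta y_i^*$ is unchanged by $z\mapsto z+th$. Degrees in $t$ add under multiplication, so each factor is unchanged. Hence

$$0=\partial_h\boldsymbol y=(\boldsymbol I-\boldsymbol L_X\boldsymbol Z)^{-1}\boldsymbol L_X\operatorname{diag}(\boldsymbol y)\,h.$$

For small positive $z$ the matrix $\operatorname{diag}(\boldsymbol y)$ is nonsingular. Therefore $\operatorname{rank}\boldsymbol L_X\le m$. Every finite submatrix of $L$ lies in such an $\boldsymbol L_X$, so $\operatorname{rank}L\le m$. Result 2.2 completes the proof. ∎

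**Result 4.3.** Under the Assumption, $\kappa=\min(n_1,n_3)$, whether this number is finite or infinite.

*Proof.* The finite case is Result 4.1. A system as in Definition 2.2 involves finitely many affine functionals, so Result 4.2 excludes it when both orders are infinite. ∎

## 5 Closed-form solutions beyond matrix-exponential ends

**Definition 5.1.** The end $S_j$ is *piecewise ME* if there is a finite set $\Sigma_j\subset(0,\infty)$ of breakpoints such that $f_j$ is an exponential polynomial on each interval of $(0,\infty)\setminus\Sigma_j$. For $s\in\Sigma_j$, let $u_{j,s}(t)$ be the expression to the left of $s$ minus the expression to the right, both evaluated at $s+t$. Only points with $u_{j,s}\not\equiv0$ count as breakpoints. For $s\notin\Sigma_j$ put $u_{j,s}=0$.

Uniform, triangular and histogram densities are of this kind, as are shifted and truncated ME densities. In this section both ends are piecewise ME.

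**Definition 5.2.** For $x\ge0$ and real $\delta$, let

$$\chi_{x,\delta}(\theta)=\sum_{s\in\Sigma_3,\ s>x}\ \int_0^\theta u_{3,s}(-\tau)\,u_{1,s+\delta}(\theta-\tau)\,d\tau.\tag{13}$$

There is a *move* $x\to x+\delta$ if $x+\delta\ge0$ and $\chi_{x,\delta}\not\equiv0$. A *walk* is a sequence of consecutive moves. Let $\ell$ be the supremum of the number of moves in a walk.

A term of (13) with $s+\delta\in\Sigma_1$ is never identically zero, as its leading Taylor coefficient shows. Hence, when the differences $s'-s$ with $s\in\Sigma_3$, $s'\in\Sigma_1$ are distinct, the moves are simply

$$x\to x+s'-s\qquad\text{for }0\le x<s,\quad x+s'-s\ge0.\tag{14}$$

In all cases, only finitely many $\delta$ occur, and the points from which a given $\delta$ is allowed form a finite union of intervals $[a,b)$. In particular, a walk remains a walk after a small translation to the right.

**Result 5.1.** Let $J,J'$ be intervals of the form $[a,b)$, with $b\le\infty$, that have no breakpoint of either end in their interiors. On $J\times J'$,

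$$L(x,x')=e(x,x')-\sum_\delta\mathbf 1\{x'-x>\delta\}\,\chi_{x,\delta}(x'-x-\delta).\tag{15}$$

Here $e$ is an exponential polynomial in two variables, and the sum runs over the displacements of the moves from $J$ to $J'$.

*Proof.* Write $f_j(t)=p_j(t)+\sum_su_{j,s}(t-s)\mathbf 1\{t<s\}$, where $p_j$ is the expression on the last interval, and substitute into (4). The indicators of $x<s$ and $x'<s'$ are constant on $J\times J'$. Terms containing $p_1$ or $p_3$ are therefore exponential polynomials there.

A pair $s>x$, $s'>x'$ contributes

$$\int_0^{\min(s-x,\,s'-x')}u_{3,s}(x+t-s)\,u_{1,s'}(x'+t-s')\,dt.$$

Put $\delta=s'-s$ and $\theta=x'-x-\delta$. This contribution equals the integral up to $s-x$, which is an exponential polynomial, minus $\mathbf 1\{\theta>0\}$ times the term for $s$ in (13).

If the line $\theta=0$ misses the rectangle, the indicator is constant and the term joins $e$. If the line meets the rectangle, the conditions $s>x$ and $s+\delta>x'$ are equivalent there, and the terms with this $\delta$ add up to $\chi_{x,\delta}$. ∎

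**Result 5.2.** If $\ell<\infty$, the hypothesis of Result 2.3 holds with this $\ell$.

*Proof.* Let the *height* of $x$ be the largest number of moves in a walk starting at $x$. By induction on $m$, the points of height at least $m$ form a finite union of intervals $[a,b)$. Partition $[0,\infty)$ into finitely many such intervals, each with constant height and no interior breakpoint.

Let $N(x,x')=L(x,x')$ when $x'$ has smaller height than $x$, and $N(x,x')=0$ otherwise. Heights lie in $\{0,\dots,\ell\}$, so $(N\varphi)^{\ell+1}=0$.

Every move lowers the height. On each remaining rectangle, (15) therefore shows that $L$ is an exponential polynomial, which has finite rank. Its factors can be taken as linear combinations of restricted sections of $L$, so they are bounded and integrable. ∎

The converse uses the fact that a finite-rank correction cannot remove the changes of expression in (15). Call a kernel $M$ on $(0,\infty)^2$ a *modification* if $M-L$ is a finite sum of products $\alpha(x)\beta(x')$, where each factor is continuous and is analytic except at finitely many points. By (15), the sections of a modification are functions of this same kind.

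For $x,x'$ outside a finite exceptional set and for small $\tau,\tau'$, equation (15) gives

$$M(x+\tau,x'+\tau')=e(\tau,\tau')-\mathbf 1\{\tau'>\tau\}\,\chi(\tau'-\tau).\tag{16}$$

Here $e$ and $\chi$ are analytic, and $\chi\not\equiv0$ exactly when $x\to x'$ is a move.

**Result 5.3.** Let $d<\infty$ and let $X_0\subset(0,\infty)$ be finite. There is a modification $M$ that is positive on $X_0\times X_0$ and whose principal minors of size greater than $d+1$ vanish.

*Proof.* Take a complete $Y\supset X_0$. The kernel $M^0$ is positive along each step of a chain, and from the end of any chain to the start of any chain. Thus any two points of $Y$, equal or not, are joined by a nonempty path of positive entries of $\boldsymbol M^0_Y$. For small $\varepsilon>0$ put

$$M(x,x')=M^0(x,x')+\varepsilon M^0(x,Y)\,(\boldsymbol I-\varepsilon\boldsymbol M^0_Y)^{-1}M^0(Y,x').$$

This is a modification, and the Neumann series shows that it is positive on $Y\times Y$. For $X$ disjoint from $Y$, the Schur complement formula gives

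$$\det\bigl(\boldsymbol I-\boldsymbol M^0_{X\cup Y}\operatorname{diag}(\boldsymbol Z,\varepsilon\boldsymbol I)\bigr)=\det(\boldsymbol I-\varepsilon\boldsymbol M^0_Y)\,\det(\boldsymbol I-\boldsymbol M_X\boldsymbol Z).$$

By Result 3.2 the left side has degree at most $d+1$ in $z$. This proves the claim for such $X$, and continuity proves it for all $X$. ∎

**Result 5.4.** If $d<\infty$, no walk returns to its starting point.

*Proof.* Suppose there is a closed walk with $m\ge1$ moves. Let $\Omega$ be the open set swept out by its points under all sufficiently small, strictly positive translations. Take $M$ from Result 5.3 with $M(x,x)>0$ for some $x\in\Omega$. Choose $X\subset\Omega$ of largest size subject to $\det\boldsymbol M_X\ne0$. Then $1\le|X|\le d+1$. The kernel

$$H(x,x')=M(x,x')-M(x,X)\,\boldsymbol M_X^{-1}M(X,x')$$

is again a modification.

For every nonempty finite $P\subset\Omega\setminus X$, maximality gives $0=\det\boldsymbol M_{X\cup P}=\det\boldsymbol M_X\det\boldsymbol H_P$. Consequently the directed graph of nonzero entries of $H$ on $\Omega\setminus X$ has no cycles or loops. Indeed, a shortest cycle would have no chords, so its principal minor would consist of one nonzero term.

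Fix $x^*\in X$. Let $U(x)$ and $V(x)$ be the components indexed by $x^*$ of $\boldsymbol M_X^{-1}M(X,x)$ and $M(x,X)\boldsymbol M_X^{-1}$. They are continuous and equal one at $x^*$. Choose a translate $\xi_0\to\dots\to\xi_m=\xi_0$ of the closed walk in $\Omega$ that starts near $x^*$, avoids $X$ and the exceptional set of $H$, and has $U(\xi_0)V(\xi_0)\ne0$.

Near $(\xi_{i-1},\xi_i)$, the two analytic expressions (16) for $H$ differ, so at least one is not identically zero. Prescribe the sign of $\tau_i-\tau_{i-1}$ so as to select such an expression. Any prescription of these $m$ signs defines a nonempty open cone of vectors $(\tau_0,\dots,\tau_m)$. A small generic vector in this cone gives distinct points $p_i=\xi_i+\tau_i$ of $\Omega\setminus X$ with

$$H(p_{i-1},p_i)\ne0\quad(1\le i\le m),\qquad U(p_0)V(p_m)\ne0.$$

Let $P=\{p_0,\dots,p_m\}$. Since there are no cycles, $\boldsymbol H_P$ is strictly upper triangular. Its adjugate has just one nonzero entry, namely $(-1)^m\prod_iH(p_{i-1},p_i)$ in position $(0,m)$.

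The block of $\operatorname{adj}\boldsymbol M_{X\cup P}$ indexed by $X$ is

$$\det\boldsymbol M_X\,\Bigl(\det\boldsymbol H_P\,\boldsymbol M_X^{-1}+\boldsymbol M_X^{-1}M(X,P)\,(\operatorname{adj}\boldsymbol H_P)\,M(P,X)\,\boldsymbol M_X^{-1}\Bigr).$$

This follows from block inversion when $\boldsymbol H_P$ is nonsingular, and holds in general as a polynomial identity in the entries of $\boldsymbol M_P$. Its entry $(x^*,x^*)$ gives

$$\det\boldsymbol M_{(X\setminus\{x^*\})\cup P}=(-1)^m\det\boldsymbol M_X\;U(p_0)V(p_m)\prod_{i=1}^mH(p_{i-1},p_i)\ne0.$$

This subset of $\Omega$ has $|X|+m$ points, contrary to the choice of $X$. ∎

**Result 5.5.** $\ell\le d$.

*Proof.* Assume $d<\infty$, and suppose $x_0\to\dots\to x_m$ is a walk with $m>d$. Translate it so that its points are positive, and apply Result 5.3 to them. Translate it slightly further, so that it avoids the exceptional set of $M$ while $M(x_m,x_0)$ stays positive. By Result 5.4 its points are distinct, and there is no move $x_i\to x_j$ with $j\le i$. By (16),

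$$M(x_i+\tau_i,x_j+\tau_j)=e_{ij}(\tau_i,\tau_j)-\mathbf 1\{\tau_j>\tau_i\}\,\chi_{ij}(\tau_j-\tau_i),$$

where $\chi_{ij}=0$ for $j\le i$, and $\chi_{j-1,j}\not\equiv0$.

For $\sigma\in\{0,1\}^m$ and $\sigma_0=0$, define the analytic function

$$D_\sigma(\tau)=\det\bigl[e_{ij}(\tau_i,\tau_j)-\sigma_j\chi_{ij}(\tau_j-\tau_i)\bigr]_{i,j=0}^m.$$

Consider small $\tau$ such that, for each $j\ge1$, $\tau_j$ lies above all earlier coordinates if $\sigma_j=1$ and below all of them if $\sigma_j=0$. These vectors form a nonempty open set. On it, $D_\sigma$ is a principal minor of $M$ of size $m+1>d+1$. Hence $D_\sigma$ vanishes identically near zero, for every $\sigma$.

By linearity in the columns, $\sum_\sigma(-1)^{|\sigma|}D_\sigma$ is the determinant whose column $0$ is $(e_{i0})$ and whose column $j\ge1$ is $(\chi_{ij})$. Its last row vanishes outside column $0$, and the complementary block is triangular. It therefore equals

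$$(-1)^me_{m0}(\tau_m,\tau_0)\prod_{j=1}^m\chi_{j-1,j}(\tau_j-\tau_{j-1}).$$

Since $e_{m0}(0,0)=M(x_m,x_0)>0$, this is not identically zero, a contradiction. ∎

**Result 5.6.** Let the ends be piecewise ME and overlapping.

1. If $\ell<\infty$, then (1)–(2) are solved, for every middle server with finite mean, by the finite system (8). Its coefficients are built from at most $(\ell+1)$-fold integrals of $F$, and $\ell\le d<\infty$.
2. If $\ell=\infty$, the throughput is a transcendental function of the mixing probability for a generic pair of middle distributions. In particular, it is not an algebraic function of finitely many repeated integrals of $F$.

*Proof.* Part 1 follows from Results 5.2, 2.3 and 5.5, with $F_{I_2}$ obtained from (1). Part 2 follows from Results 5.5 and 2.4, since a repeated integral is a polynomial in the mixing probability. ∎

Below, a *closed form* means a solution as in part 1.

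## 6 Examples

None of the end servers in this section is ME. By Result 4.2, no finite list of transform values of the middle server determines the throughput in any of these examples.

**A single equation.** Let $S_1$ be uniform on $(0,2)$ and $S_3$ uniform on $(0,1)$. The only moves are $x\to x+1$ for $x<1$, so $\ell=1$. For $x<1$, equation (5) gives

$$F_{R_3}(x)=x+\frac{1-x}{2}\,\xi+\frac12\int_1^2\min(1-x,2-x')F(x')\,dx',$$

where $\xi=\int_0^1Fy$. Multiplying by $F(x)$ and integrating yields

$$\xi=\frac{2\int_0^1xF(x)\,dx+\int_0^1\!\int_1^2\min(1-x,2-x')F(x)F(x')\,dx'\,dx}{2-\int_0^1(1-x)F(x)\,dx}.$$

For instance, $S_2=0$ gives $\xi=8/9$ and $c=877/864$.

**Shifted ME ends.** Let $S_j=s_j+T_j$ for $j=1,3$, where $s_j>0$ is constant and $T_j$ is ME with no jump at zero. By (14),

$$\ell=\left\lceil\frac{\min(s_1,s_3)}{|s_1-s_3|}\right\rceil\ \text{ if }s_1\ne s_3,\qquad\ell=\infty\ \text{ if }s_1=s_3.$$

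A closed form exists exactly when the shifts differ. Its degree must tend to infinity as they approach a common positive value.

**Result 6.1.** Let $S_1$ be uniform on $(a_1,b_1)$ and $S_3$ uniform on $(0,b_3)$, with $0<a_1<b_3<b_1$. Put $\lambda=b_1-b_3$ and $\mu=b_3-a_1$. A closed form exists exactly when

$$\lambda+\mu>b_3\qquad\text{and}\qquad\lambda+\mu-\gcd(\lambda,\mu)\ge b_3.$$

Here $\gcd(\lambda,\mu)$ is the largest number of which both are integer multiples, and is zero if $\lambda/\mu$ is irrational.

*Proof.* By (14) the moves are $x\to x+\lambda$ for $0\le x<b_3$, and $x\to x-\mu$ for $\mu\le x<b_3$. Consider the rotation of $[0,\lambda+\mu)$ by $\lambda$. It sends $x<\mu$ to $x+\lambda$, and $x\ge\mu$ to $x-\mu$. If $\lambda+\mu\le b_3$, every step of the rotation is a move, so $\ell=\infty$.

Let $\lambda+\mu>b_3$. Every rotation step from a point below $b_3$ is a move. Any other move lands at or beyond $\lambda+\mu$ and ends the walk. Thus $\ell<\infty$ exactly when all orbits enter $[b_3,\lambda+\mu)$ in bounded time.

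For an irrational rotation this follows from density of the orbits and compactness of the circle. For a rational rotation the orbits are the residue classes modulo $\gcd(\lambda,\mu)$. They all meet the interval exactly when its length is at least $\gcd(\lambda,\mu)$. ∎

The threshold $\lambda+\mu-\gcd(\lambda,\mu)$ is the one in the periodicity theorem of Fine and Wilf [5]; see also [8, Ch. 1]. Table 1 illustrates the criterion.

| Range of $S_1$ | $\lambda$ | $\mu$ | $\lambda+\mu-\gcd(\lambda,\mu)$ | Throughput along mixtures |
|---|---|---|---|---|
| $(4,14)$ | 4 | 6 | 8 | generically transcendental |
| $(4,15)$ | 5 | 6 | 10 | rational |
| $(4,16)$ | 6 | 6 | 6 | generically transcendental |
| $(4,17)$ | 7 | 6 | 12 | rational |

Table 1: Uniform first servers, with $S_3$ uniform on $(0,10)$.

## 7 Conclusions

For overlapping ends with finite means and square-integrable densities, the reduction of [1] is optimal among linear systems with affine coefficients. With minimal representations its size cannot be lowered, and the requirement of an ME end cannot be removed. Repeated integrals give a strictly larger solvable class, which has been determined here among piecewise ME ends.

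Two cases are not settled. End servers with jumps at positive times are excluded, because their kernel $L$ need not be a continuous function. An explicit criterion for finite degree is also still missing for general densities that are not piecewise ME.
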